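# A short proof of the convergence rate of projection estimators in large-dimensional tensor factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, He, Li and Trapani showed that one projection step improves on mode-wise principal components in the Tucker tensor factor model. We give a short, self-contained proof of their rate theorem for every tensor order and all factor numbers. The estimated projector is bounded, in the positive semidefinite order, by a deterministic Kronecker product. After this step only means and variances of quadratic forms with fixed coefficients are needed. The argument also removes two of the five terms in the original rate and gives the rate of the estimated factor tensor.

*Keywords:* Loewner order, Principal component analysis, Projection estimation, Tensor factor model.

*2020 MSC:* Primary 62H25, Secondary 62F12.

## 1. Introduction

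Trade flows, panels of economic indicators and sequences of brain images are all recorded as time series of arrays. A tensor factor model describes such a series through a few latent variables. Its Tucker form is
$$
\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad 1\le t\le T. \tag{1.1}
$$
Here $\mathcal X_t$ is the $p_1\times\dots\times p_K$ observation, $\mathcal F_t$ is the $r_1\times\dots\times r_K$ factor tensor, $A_k$ is a $p_k\times r_k$ loading matrix, and $\mathcal E_t$ is weakly dependent noise.

Barigozzi, He, Li and Trapani [3], henceforth BHLT, estimate $A_k$ by projecting the other modes on preliminary estimates of their loadings and then applying principal component analysis (PCA). Their main result is the rate of this estimator. Their Theorem 3.3 covers a general starting value, and their Corollary 3.1 covers the start given by mode-wise PCA. With $p=\prod_jp_j$ and $p_{-k}=p/p_k$, the latter bounds the average squared error by
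$$
\widetilde w_k=\frac1{Tp_{-k}}+\frac1{p^2}+\sum_{j\ne k}\left(\frac1{T^2p_{-j}^2}+\frac1{Tp_j^2}+\frac1{p_k^2p_j^4}\right). \tag{1.2}
$$

The difficulty is that the projection depends on the noise to which it is applied. BHLT substitute the expansion of the first estimator into that of the second and bound the resulting multiple sums one at a time. This takes six lemmas, and their proofs are written for $r_1=\dots=r_K=1$.

### 1.1. Contributions of the paper

We replace the double expansion by one inequality. If $\widehat A_j$ has average squared error $O_P(w_j)$, then
$$
\bigotimes_{j\ne k}\frac{\widehat A_j\widehat A_j^\top}{p_j}\ \preceq\ O_P(1)\bigotimes_{j\ne k}\left(\frac{A_jA_j^\top}{p_j}+w_jI\right). \tag{1.3}
$$
The error of the projected estimator is bounded by increasing functions of the left side. We may therefore evaluate them at the deterministic matrix on the right, and the dependence between projection and noise plays no further role.

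This proves both forms of the rate theorem, with no restriction on the relative growth of the dimensions. It also shows that the last two terms of (1.2) can be deleted. Three of BHLT's hypotheses need a precise reading, which we give in Section 3. Appendix B shows that their rates are false under the weaker readings. We do not treat their limit laws or their estimators of the factor numbers.

### 1.2. Related literature

The closest work, besides BHLT, is Yu, He, Kong and Zhang [7]. For $K=2$ they introduced the estimator and the sufficient condition used below, and obtained the rate. Other projection methods for (1.1) are studied by Han, Chen, Yang and Zhang [5], Chen and Lam [4], and Zhang, Li, Liu and Guo [9], under different assumptions.

Our Lemma 2 is the usual eigenvector identity of factor analysis, as in Bai [1]. We follow Bai and Ng [2] in bounding whole matrices in that identity and in our choice of rotation.

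Splitting an estimated basis into a signal part and an error part, mode by mode, is standard for orthogonal iteration; see Zhang and Xia [8] and Luo, Raskutti, Yuan and Zhang [6]. It leads there to suprema of the noise over low-rank directions, which are evaluated for Gaussian noise. Inequality (1.3) is a quadratic form of that splitting, and fourth moments suffice to use it. We have not seen it applied to this problem.

STRUCTURE. Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. The proofs are in Section 5 and rest on three elementary lemmas proved in Appendix A. The examples in Appendix B are not needed for the proofs.

NOTATION. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The relation $P\preceq D$ means that $D-P$ is positive semidefinite, and $a\lesssim b$ means $a=O_P(b)$. Limits are taken as $\min\{T,p_1,\dots,p_K\}\to\infty$. Kronecker products run in decreasing order of the index. We put $N=Tp$, so that $1/(Tp_{-j})=p_j/N$.

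## 2. Methodology

Let $X_{k,t}$, $F_{k,t}$, $E_{k,t}$ be the mode-$k$ unfoldings of $\mathcal X_t$, $\mathcal F_t$, $\mathcal E_t$, and let $B_k=\bigotimes_{j\ne k}A_j$. Then (1.1) reads
$$X_{k,t}=A_kF_{k,t}B_k^\top+E_{k,t}.$$
For a $p_{-k}\times p_{-k}$ matrix $Q\succeq0$, set
$$
M_k(Q)=\frac1N\sum_{t=1}^TX_{k,t}\,Q\,X_{k,t}^\top .
$$
Let $A_k(Q)$ be $\sqrt{p_k}$ times the matrix of its $r_k$ leading orthonormal eigenvectors.

The *initial estimator* is $\widehat A_k=A_k(I)$. The *projected estimator started at* a $p_{-k}\times r_{-k}$ matrix $\widehat B$, where $r_{-k}=\prod_{j\ne k}r_j$, is $A_k(\widehat B\widehat B^\top/p_{-k})$. We denote it by $\widetilde A_k$ when $\widehat B=\bigotimes_{j\ne k}\widehat A_j$. The factors are estimated by $\widetilde{\mathcal F}_t=p^{-1}\mathcal X_t\times_{k=1}^K\widetilde A_k^\top$. For $K=1$ the two loading estimators coincide, so projection is discussed for $K\ge2$.

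## 3. Theoretical results

### 3.1. Assumptions

We keep only the parts of BHLT's Assumptions 1–4 that we use. Each condition holds for every mode $k$ and all values of its free indices, with one constant $c$.

**Assumption 1.** $K$ and the $r_k$ are fixed, and $T^{-1}\sum_tF_{k,t}F_{k,t}^\top\xrightarrow{P}\Sigma_k$, a positive definite matrix.

**Assumption 2.** $A_k$ is deterministic and $A_k^\top A_k/p_k\to I$.

**Assumption 3.** The entries $e_{t,ih}$ of $E_{k,t}$ have mean zero and finite fourth moments, and

- (i) $\sum_{l,g}|\mathbb E(e_{t,ih}e_{t,lg})|\le c$;
- (ii) $\sum_{s,h'}|\operatorname{Cov}(e_{t,ih}e_{t,lh},\,e_{s,ih'}e_{s,lh'})|\le c$;
- (iii) $\sum_{s,g'}|\operatorname{Cov}(e_{t,ih}e_{t,lg},\,e_{s,ih}e_{s,lg'})|\le c$.

For each of the finitely many positions in the factor tensor, let $f_t$ be that entry of $\mathcal F_t$ and put
$$
Z=(z_{ih})=T^{-1/2}\sum_{t=1}^Tf_tE_{k,t}. \tag{3.1}
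$$

**Assumption 4.** Each matrix $Z$ in (3.1) satisfies

- (i) $\mathbb E(u^\top Zv)^2\le c$ for all deterministic unit vectors $u,v$;
- (ii) $\sum_{h',g'}|\operatorname{Cov}(z_{ih}z_{lg},\,z_{ih'}z_{lg'})|\le c$.

Parts (ii) and (iii) of Assumption 3 are subsums of the first and third sums in BHLT's Assumption 3(iii). Assumption 4(i) is theirs. The other two conditions need comment.

Assumption 3(i) is the case $s=t$ of the first inequality displayed after BHLT's Assumption 3. They count that inequality as part of the assumption and use it in their proofs, and it is Assumption D.2(1) of [7]. Their averaged condition 3(ii) cannot replace it (Example 1).

Assumption 4(ii) is the case $\ell=k$ of the second display in their Assumption 4(ii), with absolute values inside the sum. They print the norm outside the sum, but the proof of their Lemma 1 drops bounded weights from such sums, which requires absolute values. Neither the absolute values nor the case $\ell=k$ can be omitted (Example 2). For $K\ge3$ we obtain (1.2) without Assumption 4(ii).

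### 3.2. Asymptotic properties of the initial estimator

We say that an estimator $\check A_k$ *has rate* $a$ if there are invertible matrices $H_k$ such that
$$
H_k^\top H_k\xrightarrow{P}I\qquad\text{and}\qquad p_k^{-1}\|\check A_k-A_kH_k\|_F^2=O_P(a).
$$
In all our results one may take $H_k=(\check A_k^\top A_k/p_k)^{-1}$, which exists with probability tending to one. The first result is BHLT's Theorem 3.1.

**Theorem 3.1.** *Under Assumptions 1–3 and 4(i), $\widehat A_k$ has rate $w_k=p_k^{-2}+(Tp_{-k})^{-1}$.*

### 3.3. Asymptotic properties of the projection-based estimators

A general start $\widehat B$ may depend on the data in any way.

**Sufficient Condition.** There are square matrices $\widehat H$ with $\widehat H\widehat H^\top\xrightarrow{P}I$, and positive numbers $w_{-k},m_{-k}\to0$, such that for each entry $f_t$ of $\mathcal F_t$,
$$
\text{(a) }\ \frac1{p_{-k}}\|\widehat B-B_k\widehat H\|_F^2\lesssim w_{-k},\qquad
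\text{(b) }\ \frac1{p_k}\Big\|\frac1{Tp_{-k}}\sum_tE_{k,t}(\widehat B-B_k\widehat H)f_t\Big\|_F^2\lesssim m_{-k}.
$$

BHLT print (b) with $F_{k,t}^\top$ in place of $f_t$. The two forms are equivalent when $r_{-k}=1$, which includes the case their proof treats. For larger ranks their theorem fails unless (b) is read entry by entry (Example 3).

**Theorem 3.2.** *Under Assumptions 1–3, 4(i) and the Sufficient Condition, the projected estimator started at $\widehat B$ has rate*
$$
\frac1{Tp_{-k}}+\frac1{p^2}+\frac{w_{-k}^2}{p_k^2}+m_{-k}.
$$

This implies BHLT's Theorem 3.3, whose third term is the larger quantity $w_{-k}\{(Tp_k)^{-1}+p_k^{-2}\}$. For the PCA start we argue directly and never need to verify (b), which is the longest step in the original proof.

**Theorem 3.3.** *(i) Under Assumptions 1–4, $\widetilde A_k$ has rate*
$$
\rho_k=\frac1{Tp_{-k}}+\frac1{p^2}+\sum_{j\ne k}\frac1{T^2p_{-j}^2}.
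$$
*In particular, it has the rate $\widetilde w_k$ in (1.2).*

*(ii) If $K\ge3$, the rate $\widetilde w_k$ holds without Assumption 4(ii).*

For $K=2$, $\rho_k$ is the rate in [7]. For $K\ge4$ and all $p_j$ of order $\bar p$,
$$
\widetilde w_k\asymp\frac1{T\bar p^{2}}+\frac1{\bar p^{6}},\qquad \rho_k\asymp\frac1{T\bar p^{K-1}}+\frac1{\bar p^{2K}}.
$$
The second expression is also what Theorem 3.2 gives when $B_k$ is known. Moreover, $\rho_k$ is never of larger order than the rate in BHLT's Theorem 3.5, whose estimator requires the eigenvectors of a $p_{-k}\times p_{-k}$ matrix.

### 3.4. Asymptotic properties of the factors

**Corollary 3.1.** *Let $\widetilde H_k=(\widetilde A_k^\top A_k/p_k)^{-1}$. Under Assumptions 1–4, for each $t$,*
$$
\big\|\widetilde{\mathcal F}_t-\mathcal F_t\times_{k=1}^K\widetilde H_k^{-1}\big\|_F^2\lesssim\frac1p+\sum_{k=1}^K\frac1{Tp_{-k}^2}.
$$

With this choice of rotation, the bound is at least as fast as the rate in either regime of BHLT's Theorem 3.6.

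## 4. Concluding remarks

The proof of Theorem 3.3 uses only the normalization and the rates of the preliminary estimators. The theorem therefore holds for any starting values with $\widehat A_j^\top\widehat A_j=p_jI$ and rates $w_j$, even if they were chosen after seeing the noise.

## 5. Technical details

Fix $k$ and omit it from $X_{k,t}$, $F_{k,t}$, $E_{k,t}$. Put $L_j=A_j/\sqrt{p_j}$ and $V=\bigotimes_{j\ne k}L_j$, so that $L_j^\top L_j\to I$ and $V^\top V\to I$. Define
$$
W(Q)=\frac1N\sum_tE_tQE_t^\top,\qquad \eta(Q)^2=\|W(Q)\|^2+\frac1N\max_Z\|ZQV\|^2,
$$
where the maximum is over the matrices (3.1).

By Lemma 2, $A_k(Q)$ has rate $a$ whenever $V^\top QV\xrightarrow{P}I$ and $\eta(Q)^2\lesssim a\to0$. Each theorem is proved by checking these two facts. Note that $\|W(Q)\|$ and $\|ZQZ^\top\|$ are increasing in $Q\succeq0$.

**Proof of Theorem 3.1.** Take $Q=I$. Lemma 3(iii) with $D=VV^\top$ gives
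$$\|ZV\|^2\lesssim p_k. \tag{5.1}$$
Together with Lemma 3(ii), this yields $\eta(I)^2\lesssim p_k^{-2}+p_k/N=w_k$. ∎

**Proof of Theorem 3.2.** Write $\widehat V=\widehat B/\sqrt{p_{-k}}=V\widehat H+\Delta$ and $Q=\widehat V\widehat V^\top$. Conditions (a) and (b) say that $\|\Delta\|_F^2\lesssim w_{-k}$ and $\|Z\Delta\|_F^2/N\lesssim m_{-k}$. In particular $V^\top\widehat V=\widehat H+o_P(1)$, so $V^\top QV\xrightarrow{P}I$.

Lemma 1 gives $Q\preceq O_P(1)(VV^\top+w_{-k}I)$. By Lemma 3(i) and (ii),
$$
\|W(Q)\|\lesssim\|W(VV^\top)\|+w_{-k}\|W(I)\|\lesssim\frac1p+\sqrt{\frac{p_k}N}+\frac{w_{-k}}{p_k}.
$$
Since $QV=(V\widehat H+\Delta)\widehat V^\top V$, (5.1) gives
$$
\frac{\|ZQV\|^2}N\lesssim\frac{\|ZV\|^2+\|Z\Delta\|^2}N\lesssim\frac{p_k}N+m_{-k}.\qquad∎
$$

**Proof of Theorem 3.3.** Now $Q=\bigotimes_{j\ne k}\widehat A_j\widehat A_j^\top/p_j$ is an orthogonal projector. By Theorem 3.1, each Kronecker factor of $V^\top QV$ tends to $I$ in probability. Theorem 3.1 and Lemma 1 also give (1.3), that is,
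$$
Q\preceq O_P(1)\,D,\qquad D=\bigotimes_{j\ne k}(L_jL_j^\top+w_jI),\qquad w_j=\frac1{p_j^2}+\frac{p_j}N.
$$

The $j$th factor of $D$ has trace $O(1+p_j^2/N)$ and Frobenius norm $O(1+p_j^{3/2}/N)$. Choose a largest mode among $j\ne k$ and call its dimension $q$. Every other $j\ne k$ has $p_j^2\le p_jq\le N$. Hence
$$
\operatorname{Tr}D\lesssim\tau:=1+\frac{q^2}N,\qquad \|D\|_F\lesssim\phi:=1+\frac{q^{3/2}}N. \tag{5.2}
$$

As $Q$ is a projector, $\|ZQV\|^2\le\|V\|^2\|ZQZ^\top\|$. Monotonicity and Lemma 3(i) and (iv) now give
$$
\eta(Q)^2\lesssim\|W(D)\|^2+\frac1N\max_Z\|ZDZ^\top\|\lesssim\frac{\tau^2}{p^2}+\frac{p_k\phi^2}N+\frac{\tau+p_k\phi}N. \tag{5.3}
$$
Substituting (5.2) and using $\phi\le\phi^2$, we obtain
$$
\eta(Q)^2\lesssim\frac{p_k}N+\frac1{p^2}+\frac{q^2}{N^2}\left(1+\frac{q^2}{p^2}+\frac{p_kq}N\right).
$$
The bracket is at most 3, and $q/N=1/(Tp_{-j})$ for some $j\ne k$. This proves (i).

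For (ii), use Lemma 3(iii) in place of Lemma 3(iv). The last term of (5.3) becomes $p_k\tau/N=p_k/N+p_k/(T^2p_{-j}^2)$. Since $K\ge3$, there is a mode $l\ne j,k$, and $p_{-j}\ge p_kp_l$. So the additional term is at most $1/(Tp_l^2)\le\widetilde w_k$. ∎

**Proof of Corollary 3.1.** The difference in the statement equals $p^{-1}\mathcal E_t\times_{k=1}^K\widetilde A_k^\top$. Let $e=\operatorname{Vec}(\mathcal E_t)$ and $D=\bigotimes_{k=1}^K(L_kL_k^\top+\rho_kI)$. By Theorem 3.3 and Lemma 1, the squared norm of the difference is
$$
\frac1p\,e^\top\Big(\bigotimes_{k=1}^K\widetilde A_k\widetilde A_k^\top/p_k\Big)e\lesssim\frac1p\,e^\top De\lesssim\frac{\operatorname{Tr}D}p.
$$
The last step uses $\|\mathbb E\,ee^\top\|\le c$, which follows from Assumption 3(i). Since $p_k\rho_k\le K+p_k^2/N$, the argument for (5.2) gives $\operatorname{Tr}D\lesssim1+\max_kp_k^2/N$. Finally, $p_k^2/(Np)=1/(Tp_{-k}^2)$. ∎

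## Appendix A. Technical lemmas

**Lemma 1.** *For $j$ in a fixed finite set, let $U_j=G_jH_j+\Delta_j$, where $\|H_j\|\lesssim1$, $\|\Delta_j\|^2\lesssim a_j$ and $a_j>0$. Then, for a scalar $\kappa=O_P(1)$,*
$$
\bigotimes_jU_jU_j^\top\preceq\kappa\bigotimes_j(G_jG_j^\top+a_jI).
$$

*Proof.* For every $x$,
$$\|U_j^\top x\|^2\le2\|H_j\|^2\|G_j^\top x\|^2+2\|\Delta_j\|^2\|x\|^2.$$
This is the claim for one factor. The inequalities multiply because, if $0\preceq P\preceq D$ and $0\preceq P'\preceq D'$, then
$$D\otimes D'-P\otimes P'=(D-P)\otimes D'+P\otimes(D'-P')\succeq0.\qquad∎$$

The next two lemmas use the notation of Section 5.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $Q\succeq0$ be random. If $V^\top QV\xrightarrow{P}I$ and $\eta(Q)^2\lesssim a\to0$, then $A_k(Q)$ has rate $a$, with $H_k=(A_k(Q)^\top A_k/p_k)^{-1}$.*

*Proof.* Write $L=L_k$. Since $X_t=\sqrt p\,LF_tV^\top+E_t$, we have $M_k(Q)=LSL^\top+R$, where
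$$
S=\frac1T\sum_tF_tV^\top QVF_t^\top,\qquad R=CL^\top+LC^\top+W(Q),\qquad C=\frac1{T\sqrt p}\sum_tE_tQVF_t^\top.
$$
Each column of $C$ is a sum of $r_{-k}$ columns of matrices $N^{-1/2}ZQV$. Hence $\|R\|\lesssim\sqrt a$. Also $S\xrightarrow{P}\Sigma_k$, because $V^\top QV\xrightarrow{P}I$ and $T^{-1}\sum_t\|F_t\|_F^2\lesssim1$.

Let $U=A_k(Q)/\sqrt{p_k}$, and let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues. By Weyl's inequality these tend to the eigenvalues of $\Sigma_k$, so $\|\Lambda^{-1}\|\lesssim1$. The equation $U\Lambda=M_k(Q)U$ gives
$$
U-LH_0=RU\Lambda^{-1}=O_P(\sqrt a),\qquad H_0=SL^\top U\Lambda^{-1}=O_P(1).
$$
These bounds hold in either norm, as there are only $r_k$ columns.

From $U^\top U=I$ and $L^\top L\to I$ we get $H_0^\top H_0\xrightarrow{P}I$. Multiplying the display by $U^\top$ gives $U^\top LH_0=I+O_P(\sqrt a)$. Thus $H_k=(U^\top L)^{-1}=H_0+O_P(\sqrt a)$. On the event of vanishing probability where this inverse does not exist, set $H_k=I$. ∎

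**Lemma 3.** *Let $D\succeq0$ be a deterministic $p_{-k}\times p_{-k}$ matrix. Under Assumptions 3 and 4(i),*

- *(i) $\|W(D)\|\lesssim\operatorname{Tr}D/p+\sqrt{p_k/N}\,\|D\|_F$;*
- *(ii) $\|W(I)\|\lesssim1/p_k+\sqrt{p_k/N}$;*
- *(iii) $\|ZDZ^\top\|\lesssim p_k\operatorname{Tr}D$.*

*If Assumption 4(ii) also holds, then*

- *(iv) $\|ZDZ^\top\|\lesssim\operatorname{Tr}D+p_k\|D\|_F$.*

*Proof.* We use two elementary facts. First, if $\sum_\beta|\operatorname{Cov}(y_\alpha,y_\beta)|\le c$ for every $\alpha$, then $2|x_\alpha x_\beta|\le x_\alpha^2+x_\beta^2$ gives
$$
\operatorname{Var}\Big(\sum_\alpha x_\alpha y_\alpha\Big)\le c\sum_\alpha x_\alpha^2. \tag{A.1}
$$
Second, if every entry of a $p_k\times p_k$ matrix $Y$ has variance at most $\sigma^2$, then Markov's inequality gives
$$
\|Y\|\le\|\mathbb EY\|+\|Y-\mathbb EY\|_F\lesssim\|\mathbb EY\|+p_k\sigma. \tag{A.2}
$$

*Means.* For unit vectors $u,v$, Assumption 3(i) and (A.1) give $\mathbb E(u^\top E_tv)^2\le c$. Assumption 4(i) gives the same bound for $Z$. Summing over a spectral decomposition of $D$, we obtain
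$$
\|\mathbb EW(D)\|\le\frac{c\operatorname{Tr}D}p,\qquad\|\mathbb E\,ZDZ^\top\|\le c\operatorname{Tr}D.
$$
In particular $\mathbb E\operatorname{Tr}(ZDZ^\top)\le cp_k\operatorname{Tr}D$, which proves (iii).

*Variances.* The $(i,l)$ entries of $ZDZ^\top$, $NW(I)$ and $NW(D)$ are, respectively,
$$
\sum_{h,g}D_{hg}z_{ih}z_{lg},\qquad\sum_{t,h}e_{t,ih}e_{t,lh},\qquad\sum_h\Big(\sum_{t,g}D_{hg}e_{t,ih}e_{t,lg}\Big).
$$
Apply (A.1) to each. By Assumption 4(ii), the first has variance at most $c\|D\|_F^2$. By Assumption 3(ii), the second has variance at most $cTp_{-k}$. By Assumption 3(iii), the $h$th bracket in the third has variance at most $cT\sum_gD_{hg}^2$. By the Cauchy–Schwarz inequality, the sum of these $p_{-k}$ brackets has variance at most $cTp_{-k}\|D\|_F^2$.

Since $p_k\sqrt{Tp_{-k}}/N=\sqrt{p_k/N}$, (A.2) yields (iv), (ii) and (i). ∎

## Appendix B. Examples concerning the hypotheses

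In all three examples $K=2$, $k=1$ and $r_1=1$. The loading $A_1$ is a vector of ones, and $u=A_1/\sqrt{p_1}$. Let $n\to\infty$ through even integers. The $\epsilon_t$ and the coordinates of $\sqrt n\,\xi,\sqrt n\,\psi\in\mathbb R^n$ are independent symmetric signs, so $\xi$ and $\psi$ are unit vectors.

For any rotation, the average squared error is at least $\sin^2\vartheta$, where $\vartheta$ is the angle between the estimator and $u$. Each calculation reduces to a symmetric $2\times2$ matrix $(m_{ab})$ in an orthonormal basis starting with $u$, for which $|\tan2\vartheta|=2|m_{12}|/(m_{11}-m_{22})$.

**Example 1 (the averaged covariance bound is insufficient).** Let $p_1=p_2=n^2$, $T=2n^6$ and $A_2=A_1$. Let $s$ be the indicator vector of $n$ coordinates. Take $(f_t,E_t)=(\epsilon_t,0)$ for odd $t$ and $(0,\epsilon_tss^\top)$ for even $t$.

The average in BHLT's Assumption 3(ii) equals $1/2$. Products of two simultaneous noise entries are constant, and $Z=0$. So their Assumptions 3(iii) and 4 hold.

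Put $v=s/\sqrt n$, so that $u^\top v=n^{-1/2}$. Then $2M_2(I)=uu^\top+n^{-2}vv^\top$, whose leading eigenvector is $u+O(n^{-2})$. Twice the projected matrix is therefore
$$(1+o(1))\,uu^\top+(1+o(1))\,n^{-3}vv^\top.$$
Hence $\sin^2\vartheta\sim n^{-7}$, whereas $\widetilde w_1=O(n^{-8})$.

**Example 2 (weaker forms of Assumption 4(ii) are insufficient).** Let $T=p_1=n$, let $A_2$ be a vector of ones, and take $f_t=\epsilon_t$ and $E_t=\epsilon_tY_t$, with $(\xi,Y_1,\dots,Y_n)$ independent of the $\epsilon_t$. Stack the $Y_t$ into an $n^2\times p_2$ matrix. Given $\xi$, let its columns be independent $\mathcal N(0,\Omega)$, where
$$\Omega=I+(nuu^\top-I)\otimes\xi\xi^\top\succeq0.$$

Given $\xi$, each $Y_t$ has independent standard normal entries. Entries at different times have conditional covariance $\pm1/n$ within a column and zero across columns. All the noise entries are uncorrelated. In each sum of BHLT's Assumption 3(iii), the Gaussian fourth-moment formula leaves one bounded term with $s=t$ and at most $n^2$ other terms, each at most $2/n^2$. So their Assumption 3 holds in its uniform form.

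The entries of $Z$ are uncorrelated normal variables with variance below 2, and the law of $Z$ is unchanged when a row or column changes sign. This gives Assumption 4(i). It also gives their Assumption 4(ii) with absolute values, except for the case $\ell=k$, because each of the remaining sums has only one nonzero term.

Fix $n$ and let $p_2\to\infty$. The $n^2\times n^2$ Gram matrix of the stacked $\epsilon_tX_t$, divided by $N$, tends to $uu^\top\otimes uu^\top+\Omega/n^2$. Its leading eigenvector is $u\otimes x$, where $x$ is the leading eigenvector of
$$uu^\top+(n-1)n^{-2}\xi\xi^\top.$$
The projected observations are, up to sign and a common scale, the blocks of the leading eigenvector of the Gram matrix. So $\widetilde A_1/\sqrt n$ tends to $x$ up to sign. If $p_2$ grows fast enough with $n$, it follows that
$$n^3\sin^2\vartheta=n(u^\top\xi)^2+o_P(1)\xrightarrow{D}\chi_1^2,$$
whereas $\widetilde w_1=O(n^{-4})$.

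Finally, let $d=(1,-1)^\top$, and replace $E_t$ by $E_t\otimes dd^\top$ and $A_j$ by $A_j\otimes d$. The angle is unchanged, and the conditions just checked persist with larger constants. All row and column sums of $Z$ now vanish. So the signed form of their Assumption 4(ii) holds for every $\ell$, and the rate still fails.

**Example 3 (condition (b) must be read entrywise).** Let $T=p_1=p_2=n$, $\theta=n^{-3/4}$ and $w=n^{-1/4}$. Let $A_2=\sqrt n\,(v_1,v_2)$ have orthogonal columns with entries $\pm1$. For odd $t$ take $F_t=(\epsilon_t,0)$ and $E_t=\epsilon_tn\theta\,\xi\psi^\top$. For even $t$ take $F_t=(0,2\epsilon_t)$ and $E_t=0$.

The noise entries are uncorrelated, and the only nonzero $Z$ has uncorrelated entries $\pm n^{-1/4}/2$. Distinct products of independent signs are orthogonal. Hence the absolute fourth-order sums are $O(Tn\theta^4)=O(1/n)$ for the noise and $O(1)$ for $Z$. So BHLT's Assumptions 1–4 hold in their strong forms.

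Start at $\widehat B=\sqrt n\,(v_2,\ v_1+\sqrt w\,\psi)$, and let $\widehat H$ exchange the two columns. Condition (a) holds with $w_{-1}=w$. Moreover $E_t(\widehat B-B_1\widehat H)F_t^\top=0$ for every $t$, so the printed form of (b) would give the rate $n^{-2}$. But $\psi^\top v_1$, $\psi^\top v_2$ and $\xi^\top u$ are $O_P(n^{-1/2})$, and the projected matrix is
$$
\left(\tfrac52+o_P(1)\right)uu^\top+\left(\tfrac12+o_P(1)\right)\theta\sqrt w\,(u\xi^\top+\xi u^\top)+O_P(\theta^2w)\,\xi\xi^\top.
$$
Thus $\sin^2\vartheta$ has exact order $\theta^2w=n^{-7/4}$.
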